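\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title{Regression with Selectively Missing Covariates:\\ A Short Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breunig and Haan showed that a regression function is identified when its covariates are missing not at random, provided that an instrument satisfies an exclusion restriction and partial completeness. We derive their theorem in a few lines from the law of iterated expectations. The point is that the ratio of the true selection probability to a candidate one is itself a regression on the covariates. The proof uses no densities, applies to any class of candidates, and replaces the uniform lower bound on the selection probability by positivity. We take partial completeness in the form used in the original proof, since the printed form is vacuous, and show that it cannot be weakened. We also show that the rate of convergence stated alongside the theorem does not hold in general, and give a short proof of a corrected rate.
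\end{abstract}

\noindent{\small\textit{Keywords:} selection model, instrumental variables, partial completeness, fractional probability weighting, series estimation.}

\section{Introduction}

Whether a survey question is answered often depends on the answer. If the question concerns a covariate $X^*$ and response also depends on the outcome $Y$, a regression on the complete cases does not in general recover $g(x)=\E[Y|X^*=x]$. Reweighting corrects this, but the weights involve a selection probability that the data need not determine.

The main theorem of \citet[Theorem 2.2]{BH}, henceforth BH, resolves this difficulty with an instrument $W$. Let $D$ indicate that $X^*$ is observed. Under partial completeness, the fractional probability weight (FPW) $\PP(D=1|X^*)/\PP(D=1|Y,X^*)$ is identified, and so is $g$.

In this paper we give a shorter proof. Let $\varphi$ be the true selection probability and $s$ a candidate that is compatible with the data. Partial completeness says that $\varphi/s$ is a function of $X^*$. BH treat this function as unknown and build a representation of the FPW from which it cancels. We evaluate it instead. Since $\varphi/s$ is a conditional expectation of $D/s$, it can be a function of $X^*$ only if
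\[
\varphi/s=\E[D/s\,|\,X^*].
\]
After division by $\PP(D=1|X^*)$, this equation is the identifying formula.

BH go on to state that a series estimator based on the FPW converges at the rate of ordinary nonparametric regression (their Theorem 3.1). We cannot give a proof of that statement, because it is false: under its hypotheses every estimator can converge arbitrarily slowly. Once a term for the estimated weights is added, the rate follows from the normal equations, with no empirical process theory. The identification proof does not depend on these two supplementary results.

Our argument draws on two lines of work. The first uses instruments that are excluded from the selection mechanism. The moment restriction below and its analysis under completeness are due to \citet{DH}; see \citet{BMS} for regression with missing outcomes, and \citet{MT} and \citet{ZWY} for models with missing covariates. \citet{LMT} characterize the identified mean functionals through the null space of a conditional expectation operator. Partial completeness, its application to $\varphi/s-1$, and the identifying formula are due to BH, whose proof is the only earlier one we know of. The second line is survey weighting, starting with \citet{HT}. For known inclusion probabilities, \citet{PS} divide the sampling weights by their conditional sample mean given the covariates, which yields the FPW. Our contribution to the identification theorem is the shorter route through these ingredients.

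For the results on rates, we use the random-sign method for lower bounds at a fixed distribution, as in \citet[Chapter 3]{GKKW}, and the least squares argument of \citet{Newey}. The cost of ill-posedness is well known in instrumental regression, see \citet{CR}.

Section \ref{s:id} presents the identification theorem, Section \ref{s:rate} treats the rate of convergence, and Section \ref{s:concl} concludes. The proofs are collected in Appendix \ref{app}. All references to BH are to the arXiv version.

\section{Nonparametric Identification}\label{s:id}

Subsection \ref{ss:setup} states the assumptions and relates them to those of BH. Subsection \ref{ss:id} states the theorem, compares the two proofs, and describes the scope of the result.

\subsection{Setup and Assumptions}\label{ss:setup}

The data reveal the distribution of $(D,Y,X,W)$, where $D\in\{0,1\}$, $X=DX^*$ and $\E|Y|<\infty$. An object is identified if this distribution determines it. Put
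\[
\varphi=\PP(D=1|Y,X^*),\qquad \pi=\PP(D=1|X^*),\qquad \omega=\pi/\varphi .
\]
Functions written without arguments are evaluated at $(Y,X^*)$, and equalities between random variables hold almost surely.

Let $\cB$ be a given class of strictly positive measurable functions of $(y,x)$ that contains $\varphi$. Its elements are the candidate selection probabilities. BH start from
\[
\cB_0=\{s:\ \E|s(Y,X^*)|<\infty,\ \inf s>0\}
\]
and later add separability or smoothness restrictions. Any such choice is allowed here.\footnote{BH assume that $\varphi$ is bounded away from zero. Integrability of $s$ is then equivalent to $\E|Ds(Y,X)|<\infty$, so $\cB_0$ is determined by the observed distribution.}

\begin{ass}[Exclusion Restriction]\label{A1}
$\PP(D=1|Y,X^*,W)=\varphi$.
\end{ass}

\begin{ass}[Partial Completeness]\label{A2}
If $s\in\cB$ and $\E[\varphi/s-1\,|\,Y,W]=0$, then $\varphi/s$ is a function of $X^*$ alone.
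\end{ass}

In words, partial completeness asks that a function of $(Y,X^*)$ with mean zero given $(Y,W)$ be free of $Y$. Assumption \ref{A2} asks this of exactly those functions to which the proof in BH applies it. It therefore follows from any version of the condition that supports that proof, for instance the version for all integrable functions.

The printed assumption in BH quantifies over the elements of $\cB_0$ themselves. This is evidently a slip, because a positive function never has conditional mean zero. Read literally, the assumption imposes nothing, and the next example shows that identification would then fail.

\begin{example}\label{ex}
Let $b:[0,1]\to[-\frac12,\frac12]$ satisfy $\int_0^1b=0$. Let $(D,Y,X^*,W)$ have the density
\[
f_b(1,y,x,w)=\frac14,\qquad f_b(0,y,x,w)=\frac{1+yb(x)}4
\]
on $\{0,1\}\times[-1,1]\times[0,1]^2$. Assumption \ref{A1} holds with $\varphi(y,x)=1/(2+yb(x))\geq2/5$. Since $\int f_b(0,y,x,w)\,dx=1/4$, the observed distribution does not depend on $b$. Yet $Y$ has density $(2+yb(x))/4$ given $X^*=x$, so that $g=b/6$.
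\end{example}

\begin{ass}\label{A3}
$\varphi>0$ almost surely.
\end{ass}

This is weaker than the uniform lower bound in BH. It implies that the law of $(Y,X^*)$ has the same null sets in the population as among the complete cases. It also gives $\pi>0$, and conditioning on $D=1$ has its usual meaning:
\begin{equation}\label{eq:cond}
\E[DZ|X^*]=\pi\,\E[Z|D=1,X^*]
\end{equation}
whenever $DZ$ is nonnegative or integrable.

\subsection{Identification via Iterated Expectations}\label{ss:id}

The candidates that are compatible with the data form the set
\[
\cI=\big\{s\in\cB:\ \E[D/s\,|\,Y,W]=1\big\}.
\]
The observed distribution determines $\cI$, because $D/s$ vanishes when $X^*$ is missing.

\begin{theo}[BH, Theorem 2.2]\label{thm:id}
Under Assumptions \ref{A1}--\ref{A3}, the set $\cI$ is nonempty, and for every $s\in\cI$,
\begin{equation}\label{eq:main}
\frac1\omega=s\,\E\Big[\frac1s\,\Big|\,D=1,X^*\Big],
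\qquad
g(X^*)=\E[Y\omega\,|\,D=1,X^*].
\end{equation}
In particular, $\omega$ and $g$ are identified.
\end{theo}

\begin{rem}[Relation to the original proof]
The proof in BH is elementary too, but it passes through a chain of auxiliary formulas. It obtains the expression for $g$ from Bayes' rule for conditional densities, and uses that calculation again to show $\E[\omega|D=1,X^*]=1$. From this it represents $\pi$ as a harmonic mean of $\varphi$. It then inserts that representation and $\varphi=s\,(1+\psi(X^*))$ into $\omega$, and cancels the unknown function $\psi$.

In our proof the single equation \eqref{eq:key} replaces this chain. The densities, the normalization of $\omega$, the harmonic mean representation and the cancellation are not needed, and the formula for $\omega$ no longer rests on the one for $g$.
\end{rem}

The next result is not used in the proof of the theorem. It shows how much Assumption \ref{A2} requires.

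\begin{prop}\label{prop:scope}
Suppose that Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] If all elements of $\cB$ are at most one and Assumption \ref{A2} fails, then some other distribution satisfies Assumptions \ref{A1} and \ref{A3}, has its selection probability in $\cB$, generates the same observed distribution, and has a different FPW.
\item[(ii)] If $\cB=\cB_0$, Assumption \ref{A2} holds, and the law of $Y$ given $X^*$ is almost surely nondegenerate, then $s=\varphi$ for every $s\in\cI$.
\end{enumerate}
\end{prop}

By (i), partial completeness is necessary as well as sufficient for identifying $\omega$ within any class of selection probabilities. By (ii), in the unrestricted class and with a nondegenerate outcome, it already identifies $\varphi$ itself. Its advantage over ordinary completeness thus lies in restricted classes, which is why Theorem \ref{thm:id} leaves $\cB$ arbitrary.

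\section{The FPW Series Estimator and its Rate of Convergence}\label{s:rate}

Subsection \ref{ss:est} recalls the estimator and the rate stated in BH. Subsection \ref{ss:rate} gives a counterexample and a corrected rate.

\subsection{Estimation}\label{ss:est}

Given a vector $p^K$ of $K=K(n)$ basis functions and estimated weights $\widehat\omega_i$, define
\[
\widehat g=\widehat\beta'p^K,\qquad
\widehat\beta=\Big(\sum_{i=1}^nD_i\widehat\omega_i\,p^K(X_i)p^K(X_i)'\Big)^{-1}\sum_{i=1}^nD_i\widehat\omega_i\,p^K(X_i)Y_i .
\]
BH compute $\widehat\omega_i$ from a sample version of \eqref{eq:main}, with $s$ estimated by sieve minimum distance. We write $U=Y-g(X^*)$, $d_x=\dim X^*$ and $\|f\|_D^2=\E[Df^2(X)]$. The squared norm in BH is $\E f^2(X)$, which adds the term $\PP(D=0)f^2(0)$ for the placeholder value $X=0$.

\begin{ass}\label{A4}
The function $\varphi$ is bounded away from zero, and:
(i) the observations $(D_i,Y_i,X_i,W_i)$ are i.i.d.;
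(ii) $\sup_x\|p^K(x)\|^2=O(K)$ and $K^2/n\to0$;
(iii) the eigenvalues of $\E[Dp^K(X)p^K(X)']$ are bounded away from zero uniformly in $K$;
(iv) $\E Y^2<\infty$, and $\|\gamma'p^K-g\|_D=O(K^{-\alpha/d_x})$ for some $\gamma=\gamma_K\in\mathbb R^K$.
\end{ass}

BH further confine $\cB$ to a H\"older ball of order $\alpha>(d_x+1)/2$, and the functions $x\mapsto\E[1/s|D=1,X^*=x]$, $s\in\cB$, to a H\"older ball of order above $d_x/2$. We call these the smoothness conditions. Their Theorem 3.1 states that the squared error of $\widehat g$ is then $O_p(K^{-2\alpha/d_x}+K/n)$.

\subsection{Rate of Convergence}\label{ss:rate}

None of these conditions quantifies the strength of the instrument. This has the following consequence.

\begin{prop}\label{prop:lower}
Let $d_x=1$ and $\alpha>1$, and let $p^K$ be the cosine basis with $K^2/n\to0$. For any estimators $\widetilde g_n$ and any positive sequence $\delta_n\to0$, there is a fixed distribution satisfying Assumptions \ref{A1}--\ref{A4} and the smoothness conditions under which
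\[
\|\widetilde g_n-g\|_D^2\neq O_p(\delta_n).
\]
Under this distribution $Y$ is bounded, the approximation in Assumption \ref{A4}(iv) holds in the supremum norm, and zero is the only integrable function of $(Y,X^*)$ with mean zero given $(Y,W)$.
\end{prop}

Take $K\sim n^{1/(2\alpha+1)}$ and $\delta_n=n^{-2\alpha/(2\alpha+1)}$. Since the norm in BH dominates $\|\cdot\|_D$, their rate fails however the first step is tuned. The gap in their proof lies in the bound for the term $I$. A maximal inequality controls the centered empirical process there, but not its mean, which is the bias from estimating the weights. The next theorem accounts for that error.

\begin{theo}\label{thm:rate}
Suppose that Assumption \ref{A4} holds and that, for a constant $M$ and with probability tending to one, $M^{-1}\leq\widehat\omega_i\leq M$ for all $i$ with $D_i=1$. If
\[
\rho_n^2:=\frac1n\sum_{i=1}^nD_iU_i^2\big(\widehat\omega_i-\omega(Y_i,X_i)\big)^2=O_p(\tau_n),
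\]
then
\[
\|\widehat g-g\|_D^2=O_p\big(K^{-2\alpha/d_x}+K/n+\tau_n\big).
\]
\end{theo}

The weights may depend on the whole sample in any way. The usual regression rate is recovered whenever $\tau_n=O(K^{-2\alpha/d_x}+K/n)$.

\section{Conclusion}\label{s:concl}

Under partial completeness, the ratio of the true selection probability to any compatible candidate equals the regression of the candidate's inverse probability weight on the covariates. This observation identifies the FPW and hence the regression function. It does not by itself yield a rate of convergence, which also depends on how well the weights can be estimated. We have not examined the inference results of BH.

\appendix
\section{Proofs}\label{app}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:id}}]
Assumption \ref{A1} gives $\E[D/s\,|\,Y,X^*,W]=\varphi/s$ for $s\in\cB$. Hence $s\in\cI$ if and only if $\E[\varphi/s\,|\,Y,W]=1$, and in particular $\varphi\in\cI$. For $s\in\cI$, Assumption \ref{A2} makes $\varphi/s$ a function of $X^*$, so iterated expectations and \eqref{eq:cond} give
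\begin{equation}\label{eq:key}
\varphi/s=\E[D/s\,|\,X^*]=\pi\,\E[1/s\,|\,D=1,X^*].
\end{equation}
This is the first formula in \eqref{eq:main}. In the same way, $\E[DY/\varphi\,|\,Y,X^*]=Y$ gives
\[
g(X^*)=\E[DY/\varphi\,|\,X^*]=\E[Y\omega\,|\,D=1,X^*].
\]
Both $\omega$ and $g$ are thus computed from any element of $\cI$ and the law of the complete cases.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{prop:scope}}]
(i) Choose $s\in\cB$ such that $r=\varphi/s$ satisfies $\E[r|Y,W]=1$ and is not a function of $X^*$. Reweight the law of $(Y,X^*,W)$ by the density $r$, and given these variables let $D=1$ with probability $s$. The new distribution satisfies Assumptions \ref{A1} and \ref{A3}. It agrees with the old one on $\{D=1\}$ because $rs=\varphi$, and it leaves the law of $(Y,W)$ unchanged because $\E[r|Y,W]=1$. Hence the observed distributions coincide. The new FPW has the form $\widetilde\pi(X^*)/s$. If it were equal to $\pi/\varphi$, then $r=\pi/\widetilde\pi$ would be a function of $X^*$.

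(ii) Let $s\in\cI$, let $a:\mathbb R\to(0,1)$ be strictly increasing, and define $t$ by
\[
1/t=a(y)/s+(1-a(y))/\varphi .
\]
Then $t$ lies between $s$ and $\varphi$, so $t\in\cB_0$, and $\E[D/t\,|\,Y,W]=1$. By Assumption \ref{A2}, both $\varphi/s-1$ and $\varphi/t-1=a(Y)(\varphi/s-1)$ are functions of $X^*$. The event $\{s\neq\varphi\}$ is therefore determined by $X^*$, and on it $Y$ is a function of $X^*$. By nondegeneracy this event has probability zero.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{prop:lower}}]
We perturb Example \ref{ex} so that the instrument becomes complete but remains very weak.

\medskip\noindent\textbf{Step 1: Construction.}
Let $e_0=1$ and $e_j(x)=\sqrt2\cos(j\pi x)$ for $j\geq1$, where $\pi$ now denotes the constant. Choose integers $1\leq n_1<n_2<\cdots$ with $\delta_{n_j}\leq16^{-j}/j$, and put $\lambda_0=1$ and $\lambda_j=4^{-j}/n_j$. For a sequence of signs $\theta=(\theta_j)_{j\geq1}$ let
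\[
b_\theta=\sum_{j\geq1}\theta_j4^{-j}e_j,\qquad
k(x,w)=\sum_{j\geq0}\lambda_je_j(x)e_j(w).
\]
Then $|b_\theta|\leq\sqrt2/3<1/2$, $k\geq1/3$ and $\int_0^1k(x,w)\,dw=1$. Let $\PP_\theta$ have density $k(x,w)f_{b_\theta}(d,y,x,w)$. The law of $(D,Y,X^*)$ is as in Example \ref{ex}, Assumption \ref{A1} holds, and
\[
\varphi_\theta(y,x)=\frac1{2+yb_\theta(x)}\geq\frac25,\qquad
g_\theta=\frac{b_\theta}6,\qquad
\|f\|_D^2=\frac12\int_0^1f^2 .
\]

\noindent\textbf{Step 2: The assumptions.}
Let $\psi(Y,X^*)$ be integrable with mean zero given $(Y,W)$. For almost every $y$, the function $u(x)=\psi(y,x)(2+yb_\theta(x))$ is integrable and satisfies $\int u(x)k(x,w)\,dx=0$ for almost every $w$. Integration against $e_j(w)$ gives $\lambda_j\int ue_j=0$ for all $j\geq0$. An integrable function on $[0,1]$ is determined by its cosine coefficients, so $u=0$ and $\psi=0$. This proves completeness, and with it Assumption \ref{A2}.

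For $p^K=(e_0,\dots,e_{K-1})'$ we have $\|p^K\|^2\leq2K$ and $\E[Dp^K(X)p^K(X)']=I_K/2$. The uniform approximation error for $g_\theta$ is $O(4^{-K})$. Thus Assumption \ref{A4} holds.

Each derivative of $b_\theta$ is bounded uniformly in $\theta$. All $\varphi_\theta$ therefore belong to the class $\cB$ of $[2/5,1]$-valued functions in a sufficiently large H\"older ball of order $\alpha$. For $s$ in this class,
\[
\E[1/s\,|\,D=1,X^*=x]=\frac12\int_{-1}^1\frac{dy}{s(y,x)}
\]
is at least one and has uniformly bounded H\"older norm of order $\alpha$. So the smoothness conditions hold.

\medskip\noindent\textbf{Step 3: The lower bound.}
Let $\theta'$ differ from $\theta$ in the $j$th sign only. The observed densities agree on $\{D=1\}$. On $\{D=0\}$ the observed density under $\PP_\theta$ is
\[
\frac14\Big(1+y\sum_{l\geq1}\theta_l4^{-l}\lambda_le_l(w)\Big).
\]
The total variation distance between the two observed laws is therefore at most $\lambda_j$. For samples of size $n_j$ it is at most $n_j\lambda_j\leq1/4$. On the other hand, $\|g_\theta-g_{\theta'}\|_D^2=16^{-j}/18$. Put
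\[
q_j(\theta)=\PP_\theta\big(\|\widetilde g_{n_j}-g_\theta\|_D^2\geq16^{-j}/72\big).
\]
By the triangle inequality, the events defining $q_j(\theta)$ and $q_j(\theta')$ cover the sample space. Hence $q_j(\theta)+q_j(\theta')\geq3/4$.

Under independent uniform signs, each $q_j$ thus has mean at least $3/8$. By Fatou's lemma applied to $1-q_j$, so does $\limsup_jq_j$. Consequently some fixed $\theta$ satisfies $\limsup_jq_j(\theta)\geq3/8$. Since $16^{-j}\geq j\delta_{n_j}$, the sequence $\|\widetilde g_n-g_\theta\|_D^2/\delta_n$ is not bounded in $\PP_\theta$-probability.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:rate}}]
By Assumption \ref{A4}(iii), a change of basis gives $\E[Dp^K(X)p^K(X)']=I_K$ and preserves (ii). Then $\|\beta'p^K\|_D=\|\beta\|$. The corresponding sample matrix has expected squared Frobenius distance at most $n^{-1}\E[D\|p^K(X)\|^4]=O(K^2/n)=o(1)$ from $I_K$. Write $\|f\|_n^2=n^{-1}\sum_iD_if^2(X_i)$. With probability tending to one, the bounds on the weights hold and
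\begin{equation}\label{eq:gram}
\|f\|_D\leq2\|f\|_n\quad\text{for all $f$ in the span of $p^K$.}
\end{equation}
We work on this event.

Let $S=n^{-1}\sum_iD_i\,\omega(Y_i,X_i)U_i\,p^K(X_i)$. Its summands are centered, because $\E[D\omega U|X^*]=\pi\E[U|X^*]=0$. Since $\omega$ is bounded and $\E U^2<\infty$, we have $\E\|S\|^2=O(K/n)$.

Put $\Delta=\widehat g-\gamma'p^K$ and $R=g-\gamma'p^K$. The normal equations and the Cauchy--Schwarz inequality give
\begin{align*}
M^{-1}\|\Delta\|_n^2
&\leq\frac1n\sum_iD_i\widehat\omega_i\Delta^2(X_i)
=\frac1n\sum_iD_i\widehat\omega_i\big(U_i+R(X_i)\big)\Delta(X_i)\\
&\leq\|S\|\,\|\Delta\|_D+\big(\rho_n+M\|R\|_n\big)\|\Delta\|_n .
\end{align*}
Using \eqref{eq:gram} twice, we obtain
\[
\|\Delta\|_D\leq2M\big(2\|S\|+\rho_n+M\|R\|_n\big).
\]
Finally, $\E\|R\|_n^2=\|R\|_D^2=O(K^{-2\alpha/d_x})$ and $\widehat g-g=\Delta-R$. The claim follows from Markov's inequality.
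\end{proof}

\end{document}
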